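# A SHORT PROOF OF THE ORDER OF CONVERGENCE OF A NEWTON–SECANT HYBRID METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Bhatta and Jnawali combined the McDougall–Wotherspoon method with the secant method and found the order of convergence 3.5615. We give a short, self-contained proof of their theorem, in which one error formula serves all three steps of the method. For a $C^3$ function $f$ and a starting point close to a simple zero $\alpha$, the order is exactly $(3+\sqrt{17})/2$ if $f''(\alpha)\ne0$, and at least 5 if $f''(\alpha)=0$. The same proof covers the variants with harmonic and geometric averages when $\alpha\neq0$. An example shows that this restriction on the variants cannot be dropped.

*Mathematics Subject Classification.* 65H05.

*Key words and phrases.* Newton method, secant method, divided difference, method with memory, order of convergence.

## 1. Introduction

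Many iterative methods for a nonlinear equation $f(x)=0$ are built from steps of the form

$$x\ \longmapsto\ x-\frac{f(x)}{f[u,v]},\tag{1.1}$$

where

$$f[u,v]=\frac{f(u)-f(v)}{u-v}\quad(u\ne v),\qquad f[u,u]=f'(u).\tag{1.2}$$

The choice $u=v=x$ gives the Newton method, of order 2 at a simple root. Taking $u=x$, with $v$ the preceding iterate, gives the secant method, of order $(1+\sqrt5)/2$.

McDougall and Wotherspoon [6] reached the order $1+\sqrt2$ with a predictor-corrector method which evaluates the derivative at a midpoint and reuses it in the next iteration. Apart from its initialization, this scheme goes back to King [5] and Werner [10]. Convergence analyses of it can be found in Potra [8] and in George et al. [2].

Jain, Bhatta and Jnawali [3] added a secant step to each iteration; see [4] for related hybrids. Their main result [3, Theorem 3.1] states that, at a simple root of a sufficiently smooth function, the resulting method converges with order 3.5615. Theirs is the only earlier argument for this theorem known to us. It takes three leading-order error recursions from the analyses of other methods, tabulates the resulting powers of the initial error, and reads the order off the first few ratios of the exponents.

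The first aim of this note is to give a simpler proof which is also complete. All three steps of the hybrid have the form (1.1), so we expand (1.1) once. This gives both the convergence and the error recursions, and one linear relation then gives the order. No table of exponents, and no convergence result for any other method, is needed.

Next, we show that the same proof yields the remaining theorems of [3], on harmonic and geometric averages, provided that the root is not zero.

## 2. The Hybrid Method and Its Order of Convergence

We write $y_n$ and $z_n$ for the points called $x_n^*$ and $x_n^{**}$ in [3], and put $m_n=\frac12(x_n+y_n)$. From an initial approximation $x_0$, the method (3.1)-(3.6) of [3] computes

$$y_0=x_0,\qquad y_n=x_n-\frac{f(x_n)}{f'(m_{n-1})}\quad(n\ge1),\tag{2.1}$$

$$z_n=x_n-\frac{f(x_n)}{f'(m_n)}\quad(n\ge0),\tag{2.2}$$

$$x_{n+1}=z_n-\frac{f(z_n)}{f[y_n,z_n]}\quad(n\ge0).\tag{2.3}$$

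By (1.2), the last step has a meaning even if $y_n=z_n$. The main result is the following:

**Theorem 2.1.** *Let $\alpha$ be a simple zero of a real function $f$ of class $C^3$ near $\alpha$, and put*

$$c=\frac{f''(\alpha)}{2f'(\alpha)},\qquad e_n=x_n-\alpha,\qquad p=\frac{3+\sqrt{17}}2=3.56155\ldots$$

*For every $x_0$ sufficiently close to $\alpha$, the method* (2.1)-(2.3) *is well defined and converges to $\alpha$ with order at least $p$. More precisely:*

(a) *If $c=0$, then $e_{n+1}=O(e_n^5)$.*

(b) *If $c\ne0$ and $x_0\ne\alpha$, then $e_n\ne0$ and $y_n\ne z_n$ for all $n$, and*

$$\lim_{n\to\infty}\frac{|e_{n+1}|}{|e_n|^p}=|c|^{p-1}.$$

*Proof.* After translating the variable and scaling $f$, we may assume that $\alpha=0$ and $f'(0)=1$. All $O$-constants below are independent of $n$ and $x_0$.

Averaging $f'(t)=1+2ct+O(t^2)$ between $u$ and $v$ gives $f[u,v]=1+c(u+v)+O(u^2+v^2)$. Since $f(x)=xf[x,0]$, we obtain, for $x,u,v$ near 0,

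$$x-\frac{f(x)}{f[u,v]}=x\,\frac{f[u,v]-f[x,0]}{f[u,v]}=x\Big(c(u+v-x)+O(x^2+u^2+v^2)\Big).\tag{2.4}$$

Choose $\delta>0$ so small that the last bracket has modulus at most $\frac12$ for $x,u,v\in[-\delta,\delta]$, and let $|x_0|\le\delta$. Each step then at least halves the modulus of the point it corrects. Hence all points stay in $[-\delta,\delta]$, and $x_n\to0$.

Put $s_n=x_n+y_n$. Since $y_0=x_0$ and $|y_n|\le\frac12|x_n|$ for $n\ge1$, we have $\frac12|x_n|\le|s_n|\le2|x_n|$. By (2.4), $|x_{n+1}|\le|z_n|=O(s_n^2)$. Now let $n\ge1$ and $s=s_{n-1}$, so that $x_n=O(s^2)$. Applying (2.4) to the three steps in turn gives

$$y_n=x_n\big(cs+O(s^2)\big)=x_ns\,\big(c+O(s)\big),\tag{2.5}$$

$$z_n=x_n\big(cy_n+O(x_n^2)\big)=x_n^2s\,\big(c^2+O(s)\big),\tag{2.6}$$

$$x_{n+1}=z_n\big(cy_n+O(y_n^2+z_n^2)\big)=x_n^3s^2\big(c^4+O(s)\big).\tag{2.7}$$

The first equalities in (2.6) and (2.7) hold for $n=0$ as well. If $c=0$, they give $z_n=O(x_n^3)$ and $x_{n+1}=O(x_n^5)$, which is (a).

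Let $c\ne0$ and $x_0\ne0$. The case $n=0$ gives $x_1=x_0^3(c^2+O(x_0))$. So, if $\delta$ is small enough, (2.7) shows by induction that no $x_n$ vanishes. Also $y_n\neq0$ and $z_n/y_n=O(x_n)$ by (2.5) and (2.6), whence $y_n\ne z_n$.

By (2.5), $s_n/x_n\to1$. Put $d_n=\log|cx_{n+1}|-p\log|cx_n|$. Since $p(p-3)=2$, (2.7) yields

$$d_n+(p-3)d_{n-1}=\log\left|\frac{x_{n+1}}{c^4x_n^3x_{n-1}^2}\right|\longrightarrow0.\tag{2.8}$$

As $0<p-3<1$, the sequence $d_n$ is bounded, and $L=\limsup|d_n|$ satisfies $L\le(p-3)L$. Thus $d_n\to0$, which is (b). $\square$

**Remark 2.2.** The leading terms in (2.5)-(2.7) correspond to the recursions stated without remainders in [3]. The exponents $3,11,39,139,495,\dots$ tabulated there satisfy $a_{n+1}=3a_n+2a_{n-1}$, so the value 3.5615 is a truncation of $p$. The passage to logarithms in (2.8) is the classical device for the secant method, and the use of divided differences in error formulas is equally classical; see Ostrowski [7] and Traub [9].

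**Remark 2.3.** Part (b) gives the order in the strongest of the usual senses, called C-order in [1], together with the asymptotic error constant. Part (a) shows that, when $f''(\alpha)=0$, the order 3.5615 in [3] must be read as a lower bound.

## 3. Variants with Other Averages

Suppose that $\alpha\ne0$. Following [3], replace the arithmetic average in (2.1)-(2.3) by

$$m_n=\frac{2x_ny_n}{x_n+y_n}\qquad\text{or}\qquad m_n=\operatorname{sgn}(\alpha)\sqrt{x_ny_n}.\tag{3.1}$$

The sign ensures that the geometric average is near $\alpha$ when the root is negative. The next result is [3, Theorem 3.4] with the hypothesis $\alpha\ne0$ made explicit; Example 4.2 shows why it is needed.

**Theorem 3.1.** *If $\alpha\ne0$, then Theorem 2.1 remains true with either of the averages* (3.1).

*Proof.* For $x,y$ near $\alpha$, let $A$, $H$ and $G$ be their arithmetic, harmonic and signed geometric averages. These lie between $x$ and $y$, and

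$$A-H=\frac{(x-y)^2}{4A},\qquad A-G=\frac{(x-y)^2}{4(A+G)},$$

with denominators bounded away from zero. Hence $m_n$ lies between $x_n$ and $y_n$, and

$$2m_n=x_n+y_n+O\big((x_n-y_n)^2\big).$$

Both properties survive the translation of $\alpha$ to 0. The first keeps all points in $[-\delta,\delta]$ as before. The second gives $2m_n=s_n+O(x_n^2)$, where still $s_n=x_n+y_n$. It therefore changes $u+v$ by $O(s^2)$ in the derivation of (2.5), and by $O(x_n^2)$ in that of (2.6). The remainders already present absorb these changes, and the rest of the proof is unaltered. $\square$

Omitting the secant step gives the method of [6] and its two variants in [3, Theorems 2.1 and 2.2].

**Theorem 3.2.** *Let $f$, $\alpha$ and $c$ be as in Theorem 2.1, and let $r=1+\sqrt2$. Consider* (2.1)-(2.2) *with $x_{n+1}=z_n$, using the arithmetic average or, if $\alpha\ne0$, either average* (3.1). *For $x_0$ sufficiently close to $\alpha$, the method converges to $\alpha$. If $c=0$, then $e_{n+1}=O(e_n^3)$. If $c\ne0$ and $x_0\ne\alpha$, then $|e_{n+1}|/|e_n|^r\to|c|^{r-1}$.*

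*Proof.* The preceding arguments apply up to and including (2.6). This proves the convergence and the case $c=0$. If $c\ne0$ and $x_0\neq\alpha$, then (2.5) and (2.6) show as before that $e_n\neq0$ and $e_{n+1}/(c^2e_n^2e_{n-1})\to1$. Define $d_n$ with $r$ in place of $p$. Since $r(r-2)=1$, we get $d_n+(r-2)d_{n-1}\to0$. As $0<r-2<1$, it follows that $d_n\to0$. $\square$

## 4. Examples

**Example 4.1.** Let $f(x)=x+x^2$ and $\alpha=0$. Here $c=1$ and $f[u,v]=1+u+v$. For any choice of average, the first equality in (2.4) gives

$$y_n=x_n\frac{2m_{n-1}-x_n}{1+2m_{n-1}},\qquad z_n=x_n\frac{2m_n-x_n}{1+2m_n},\qquad x_{n+1}=\frac{y_nz_n}{1+y_n+z_n}.\tag{4.1}$$

With the arithmetic average, $2m_n-x_n$ equals $y_n$, which is much smaller than $x_n$. This cancellation produces the order $p$.

**Example 4.2.** Take the same $f$ and $0<x_0\le\frac1{100}$, but use the harmonic average or $m_n=\sqrt{x_ny_n}$. The cancellation is now lost, and we show that the order falls below $p$.

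We first check by induction that the method is defined and that

$$0<|y_n|\le|m_n|\le|x_n|\le x_0,\qquad 2m_n\ne x_n.$$

This holds for $n=0$. If it holds for $n$, then (4.1) gives $0<|z_n|\le\frac1{30}|x_n|$ and $0<|x_{n+1}|\le\frac12|y_n|$. So $y_{n+1}/x_{n+1}$ has the sign of $m_n$ and modulus at most $\frac1{30}$. Hence $m_{n+1}$ is defined and $|y_{n+1}|\le|m_{n+1}|\le\frac15|x_{n+1}|$, which completes the induction.

It follows that $x_n\to0$, then $y_n/x_n\to0$, and then $m_n/x_n\to0$. By (4.1),

$$z_n\sim-x_n^2,\qquad x_{n+1}\sim-x_n^2y_n,\qquad y_n\sim2x_nm_{n-1}.$$

Since $|m_{n-1}|\ge|y_{n-1}|\sim|x_n|/x_{n-1}^2$, we get $|x_{n+1}|\ge x_n^4/x_{n-1}^2$ for large $n$. The positive numbers $q_n=\log|x_{n+1}|/\log|x_n|$ therefore eventually satisfy $q_n\le4-2/q_{n-1}$. This gives first $q_n<4$, and then $q_n<\frac72<p$, for all large $n$.

Without the secant step, the same upper bounds give $x_{n+1}=z_n\sim-x_n^2$ whenever the averages are defined, so the order is only 2. Thus the hypothesis $\alpha\ne0$ for these averages cannot be removed from Theorems 3.1 and 3.2.

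## 5. Conclusion

We have derived the main theorem of [3] from the single formula (2.4). Near a simple zero $\alpha$ of a $C^3$ function, the hybrid method has exact order $(3+\sqrt{17})/2$ when $f''(\alpha)\ne0$, and order at least 5 otherwise. The harmonic and geometric variants behave in the same way at a nonzero root, but can be slower at the root 0.
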